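# Technical Note—On the Worst-Case Gain from Random Directions in Central-Difference Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained minimization of a strongly convex function of $d$ variables from independent noisy measurements. Suppose that the curvature constants, the initial distance to the optimum, and global bounds on the individual third- and fourth-order partial derivatives do not depend on $d$. We show that the worst-case bias coefficient of Gaussian random directions and of simultaneous perturbation stochastic approximation (SPSA) is then of order $d\log d$, whereas the available bound is of order $d^{3/2}$. At high accuracy, both methods therefore need fewer measurements in the worst case than the optimally tuned Kiefer–Wolfowitz algorithm, by a factor of exact order $\sqrt d/\log d$. A multiscale example shows that no central-difference scheme with nonnegative weights, predetermined tuning, and step-sizes at most the reciprocal of the gradient Lipschitz constant gains more. If the fifth-order partial derivatives also have a dimension-free bound, the factor is of exact order $\sqrt d$.

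**Keywords:** stochastic approximation • lower bounds • finite differences • random directions • simultaneous perturbation • Landau inequality

## 1. Introduction

The algorithm of Kiefer and Wolfowitz (1952) (KW) spends $2d$ function measurements on each gradient estimate. Gaussian random directions (RD) and the SPSA algorithm of Spall (1992) spend two, at the price of a larger bias. Hu and Fu (2024) quantify this trade-off through a finite-time analysis. With perturbation size $c$ and all third-order partial derivatives bounded by $L$, their leading bias bounds are $\sqrt d\,Lc^2/6$ for KW and $d^{3/2}Lc^2/2$ for RD and SPSA. The extra factor $d$ cancels the saving in measurements, and they conclude that random directions cannot improve on an optimally tuned KW algorithm. Berahas et al. (2022) and Scheinberg (2022) reach related conclusions.

That argument compares upper bounds, and this note determines how far the bounds can be improved. The answer turns on an assumption that Hu and Fu (2024, section 4.2) introduce only to control a Taylor remainder, namely, bounded fourth-order derivatives. Combined with the curvature bounds, this assumption also restricts the *leading* bias term. Suppose that, throughout $\mathbb R^d$, the Hessian eigenvalues lie in $[m,M]$ and the fourth-order partial derivatives are bounded by $L_4$. Put $K=\sqrt{(M-m)L_4}$; one may always take $L\le K$. We prove that, up to absolute constants, the worst-case coefficient of $c^2$ in the bias is

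$$B:=dK\log\Big(1+\frac{\sqrt d\,L}{K}\Big).\tag{1}$$

This tends to $d^{3/2}L$ as $L_4\to\infty$, but for fixed constants it grows only as $d\log d$.

We then find the worst-case number of measurements needed for a small root mean squared error $\varepsilon$, with the problem constants fixed and independent noise of variance $\sigma^2$. It is of order $\sigma^2d^{5/2}\varepsilon^{-3}$ for KW, and of order $\sigma^2d^2\varepsilon^{-3}\log(1+\min\{d,1/\varepsilon\})$ for RD and SPSA. The second lower bound, logarithm included, holds for every central-difference scheme with nonnegative weights, predetermined tuning, and step-sizes at most $1/M$.

The closest sharp results measure smoothness by tensor norms. When the third derivative has bounded operator norm, Akhavan et al. (2024) obtain an upper bound of order $d^2\varepsilon^{-3}$, which Loginov et al. (2026) and Zhang et al. (2026) show to be minimax. For the Frobenius norm, the order is $d^{3/2}\varepsilon^{-3}$ (Yu et al. 2024). These results do not yield ours, because both norms can grow polynomially with $d$ under entrywise bounds (see Section 4.4). For gradient estimation at a single point, Lam et al. (2021) study the minimax optimality of central differences, and Li et al. (2026) give function-specific conditions under which simultaneous perturbation is preferable.

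Our upper bound combines the inequality of Landau (1913) with a dyadic telescoping argument in the style of Marchaud (1927). Our example builds on the classical failure of sup-norm estimates for mixed derivatives of critical order (de Leeuw and Mirkil 1964, Boman 1972). As in Zhang et al. (2026), it localizes a dense linear form by a radial cutoff. Here a second, narrower cutoff is added, and a whole range of scales is superposed.

Section 2 defines the functions and algorithms. Section 3 establishes (1), Section 4 derives the matching complexity bounds, and Section 5 summarizes. Three auxiliary lemmas are proved in the appendix.

## 2. Problem Setting

We seek the minimizer $\theta^*$ of $F:\mathbb R^d\to\mathbb R$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_\infty$ denotes its supremum over $\mathbb R^d$. We write $[F]_q$ for the supremum of the absolute values of all partial derivatives of order $q$, and $\Delta$ for the Laplacian. The letter $C$ stands for a positive absolute constant that may change from line to line.

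**Assumption A1** (Curvature). *For constants $0<m<M$ and $R>0$, we have $mI\preceq\nabla^2F\preceq MI$ on $\mathbb R^d$ and $\|\theta^*\|\le R$.*

**Assumption A2** (Bounded Partial Derivatives). *For an integer $p\ge4$ and positive constants $L_3,\dots,L_p$, the function $F$ is $p$ times continuously differentiable and $[F]_q\le L_q$ for $3\le q\le p$.*

**Assumption A3** (Noise). *A measurement at $\theta$ returns $F(\theta)$ plus an error. The errors have mean zero and variance $\sigma^2>0$, and they are independent of each other and of the algorithm's random draws.*

Let $\mathcal C_p$ be the class of functions satisfying Assumptions A1 and A2, and set

$$L=L_3,\qquad \lambda=\frac{M+m}2,\qquad K=\sqrt{(M-m)L_4},\qquad r=\frac{M-m}{K}.$$

We repeatedly use Landau's inequality

$$\|\nabla f\|_\infty^2\le2\|f\|_\infty\|\nabla^2f\|_\infty .\tag{2}$$

It follows by minimizing the central-difference estimate $\|\nabla f\|_\infty\le\|f\|_\infty/s+s\|\nabla^2f\|_\infty/2$ over $s>0$. Applying (2) to the entries of $\nabla^2F-\lambda I$ along coordinate lines gives $[F]_3\le K$. Hence we assume $L\le K$ without loss of generality.

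The algorithms considered have the form

$$\theta_1=0,\qquad \theta_{k+1}=\theta_k-a_kg_k,\qquad g_k=\sum_{j=1}^{J_k}w_{kj}\,\frac{Y^+_{kj}-Y^-_{kj}}{2h_{kj}}\,u_{kj},\qquad k=1,\dots,n,\tag{3}$$

where $Y_{kj}^\pm$ are measurements at $\theta_k\pm h_{kj}u_{kj}$.

**Definition 1.** Recursion (3) is a *central-difference scheme* if the following conditions hold.

(i) The numbers $n$, $J_k$, and $a_k\in[0,1/M]$ are deterministic, and the output $\hat\theta$ is a convex combination of $\theta_1,\dots,\theta_{n+1}$ with deterministic coefficients.

(ii) The weights $w_{kj}\ge0$, radii $h_{kj}>0$, and unit vectors $u_{kj}$ of iteration $k$ are drawn from a predetermined joint distribution, independently of the past, with $E[w_{kj}^2(1+h_{kj}^{-2})]<\infty$.

(iii) The estimate is unbiased on linear functions, that is, $E\sum_jw_{kj}u_{kj}u_{kj}^T=I$.

Such a scheme uses $N=2\sum_kJ_k$ measurements. The restriction $a_k\le1/M$ is implied by the step-size conditions of Hu and Fu (2024, theorem 1). KW is the case $J_k=d$, $w_{kj}=1$, $h_{kj}=c_k$, $u_{kj}=e_j$. RD and SPSA have $J_k=1$ and $(w,h,u)=(\|Z\|^2,c_k\|Z\|,Z/\|Z\|)$, where $Z$ is standard normal for RD and uniform on $\{-1,1\}^d$ for SPSA.

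A scheme is *$\varepsilon$-accurate* if $E\|\hat\theta-\theta^*\|^2\le\varepsilon^2$ for all $F\in\mathcal C_p$. Let $N_*(\varepsilon)$ be the least number of measurements used by an $\varepsilon$-accurate scheme. Define $N_{\rm KW}(\varepsilon)$, $N_{\rm RD}(\varepsilon)$, and $N_{\rm SPSA}(\varepsilon)$ in the same way within the three families. All tuning may depend on $d$, $\sigma$, $\varepsilon$, and the constants defining $\mathcal C_p$.

## 3. Worst-Case Bias Analysis for Random Directions

Let $P_tf(x)=Ef(x+\sqrt t\,Z)$ with $Z$ standard normal, and let $Q_t=P_t-I$. For twice continuously differentiable $f$ whose derivatives grow at most polynomially, the heat equation and the semigroup property give

$$Q_tf=\frac12\int_0^tP_s\Delta f\,ds,\qquad Q_{2t}=2Q_t+Q_t^2.\tag{4}$$

By Gaussian integration by parts, the RD estimate with perturbation size $c$ has mean $\nabla P_{c^2}F$ (e.g., Nesterov and Spokoiny 2017). Its bias is therefore

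$$b_{\rm RD}=\nabla Q_{c^2}F=\frac12\int_0^{c^2}P_s\nabla\Delta F\,ds.\tag{5}$$

Our first result determines how large $\nabla\Delta F$ can be.

**Theorem 1** (Sharp Bias Coefficient). *Let $d\ge1$, and let $B$ be given by (1).*

*(a) Every $F\in\mathcal C_4$ satisfies $\|\nabla\Delta F\|_\infty\le CB$.*

*(b) Some $F\in\mathcal C_4$ satisfies $\|\nabla\Delta F(\theta^*)\|\ge B/C$.*

*(c) Every $F\in\mathcal C_5$ satisfies $\|\nabla\Delta F\|_\infty\le Cd\,(M-m)^{2/3}L_5^{1/3}$.*

**Proof.** Write $\ell=L/K\le1$ and $\zeta=\sqrt d\,\ell$. The upper bounds rely on the following estimate, proved in the appendix.

**Lemma 1.** *If $f$ is three times continuously differentiable and $[f]_3<\infty$, then $\|Q_t^2f\|_\infty\le[f]_3(td)^{3/2}$ for all $t>0$.*

*Part (a).* Define

$$f(x)=\frac{F(rx)-\lambda r^2\|x\|^2/2}{(M-m)r^2}.$$

Then $\|\nabla^2f\|_\infty\le1/2$, $[f]_3\le\ell$, $[f]_4\le1$, and $(\nabla\Delta F)(rx)=K\nabla\Delta f(x)$. Put $S_t=t^{-1}\nabla Q_tf$. By (4) and the Lipschitz continuity of $\nabla f$,

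$$\lim_{t\downarrow0}S_t(x)=\tfrac12\nabla\Delta f(x),\qquad\|S_t\|_\infty\le\tfrac12\sqrt{d/t},\qquad S_{2t}-S_t=\frac{\nabla Q_t^2f}{2t}.\tag{6}$$

We bound $\|\nabla Q_t^2f\|_\infty$ in three ways. First, Lemma 1 applied to each $\partial_if$ gives the bound $\sqrt d\,(td)^{3/2}$. Second, two applications of (4) and $|\Delta^2f|\le d^2$ give $\|Q_t^2f\|_\infty\le(td)^2/4$. Because $\|\nabla^2Q_t^2f\|_\infty\le4\|\nabla^2f\|_\infty\le2$, inequality (2) yields the bound $td$. Third, Lemma 1 applied to $f$, followed by (2), yields the bound $2\sqrt\ell\,(td)^{3/4}$. Together,

$$\|S_{2t}-S_t\|_\infty\le d\,\min\Big\{d\sqrt t,\ 1,\ \Big(\frac{\ell^2}{td}\Big)^{1/4}\Big\}.\tag{7}$$

Suppose that $\zeta\ge1$. Summing (7) over $t=2^j/d^2$, $j\in\mathbb Z$, and using (6) at both ends,

$$\tfrac12\|\nabla\Delta f\|_\infty\le d\sum_{j\in\mathbb Z}\min\{2^{j/2},1,(\zeta^22^{-j})^{1/4}\}\le d\,(10+2\log_2\zeta)\le Cd\log(1+\zeta).$$

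If $\zeta<1$, the entrywise bound already gives $\|\nabla\Delta F\|_\infty\le d^{3/2}L=dK\zeta\le B/\log2$.

*Part (b).* Let $\tau=1/192$, $V=\{-d^{-1/2},d^{-1/2}\}^d$, and $\chi(s)=se^{-s^2/2}$. For $v\in V$ and $\tau/(4d)\le t_0<t_1\le\tau$, define

$$\varphi_t(x)=t\,\chi\Big(\frac{v^Tx}{t}\Big)e^{-\|x\|^2/(2t)},\qquad f_v(x)=\int_{t_0}^{t_1}\big(\varphi_t(x)-v^Tx\big)\,dt.\tag{8}$$

The bump $\varphi_t$ has width of order $t$ along $v$ and $\sqrt t$ in the orthogonal directions. The next lemma, proved in the appendix, shows that the different scales do not accumulate in the derivatives constrained by $\mathcal C_4$.

**Lemma 2.** *We have $\|\nabla^2f_v\|_\infty\le C$, $[f_v]_3\le C\sqrt{t_1}$, and $[f_v]_4\le C$. For $q\ge5$, $[f_v]_q\le C_qt_0^{2-q/2}$, where $C_q$ depends only on $q$.*

They do accumulate in $\nabla\Delta f_v$. Indeed,

$$\varphi_t(x)=v^Tx-\frac{(v^Tx)\|x\|^2}{2t}-\frac{(v^Tx)^3}{2t^2}+O(\|x\|^5),$$

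so $\nabla\varphi_t(0)=v$ and $\nabla\Delta\varphi_t(0)=-\big((d+2)/t+3/t^2\big)v$. Thus, for any amplitude $\beta>0$ and length $\rho>0$, the function

$$F_v(\theta)=\frac\lambda2\|\theta\|^2+\beta\rho^3f_v(\theta/\rho)\tag{9}$$

satisfies $\nabla F_v(0)=0$ and $\|\nabla\Delta F_v(0)\|\ge\beta d\log(t_1/t_0)$.

Suppose that $\zeta\ge1$, and choose

$$\rho=r,\qquad\beta=\delta K,\qquad t_0=\frac\tau{4d},\qquad t_1=\tau\ell^2.\tag{10}$$

Because $Kr=M-m$ and $K/r=L_4$, Lemma 2 gives $\|\nabla^2F_v-\lambda I\|_\infty\le C\delta(M-m)$, $[F_v]_3\le C\delta L$, and $[F_v]_4\le C\delta L_4$. For a small absolute constant $\delta$, therefore, $F_v\in\mathcal C_4$ and its minimizer is $0$. Moreover, $\log(t_1/t_0)=2\log(2\zeta)$, so

$$\beta d\log(t_1/t_0)\ge B/C.\tag{11}$$

If $\zeta<1$, first decrease $L_4$ until $\zeta=1$. This shrinks the class and replaces $B$ by $d^{3/2}L\log2\ge B\log2$, so (11) holds in this case too.

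*Part (c).* Define $f$ as in part (a), with $r$ replaced by $((M-m)/L_5)^{1/3}$. Then $\|\nabla^2f\|_\infty\le1/2$ and $[f]_5\le1$, the relations (6) remain valid, and it suffices to prove $\|\nabla\Delta f\|_\infty\le Cd$. Put $T_t=2S_t-S_{2t}$. By (4) and (6), $T_t\to\frac12\nabla\Delta f$ as $t\downarrow0$, $\|T_{1/d}\|_\infty\le2d$, and

$$T_{2t}-T_t=\frac{\nabla(4Q_t^2-Q_{2t}^2)f}{4t}=-\frac{(3I+P_t)\nabla Q_t^3f}{4t}.$$

Because $[\Delta f]_3\le d$, Lemma 1 and (4) give $\|Q_t^3f\|_\infty\le(td)^{5/2}/2$. Also, $\|\nabla^2Q_t^3f\|_\infty\le4$. Hence (2) yields $\|T_{2t}-T_t\|_\infty\le2d(td)^{1/4}$. Summing over $t=2^{-j}/d$, $j\ge1$, completes the proof. □

The upper bounds carry over to both estimators, with no remainder term.

**Corollary 1** (Bias at Every Perturbation Size). *Let $F\in\mathcal C_4$ and $c>0$. The biases of RD and SPSA satisfy*

$$\|b_{\rm SPSA}-b_{\rm RD}\|_\infty\le\sqrt d\,Kc^2,\tag{12}$$

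*and each of them satisfies*

$$\|b\|_\infty\le Cc^2\min\Big\{B,\ dK\log\Big(2+\frac{r^2}{dc^2}\Big)\Big\}.\tag{13}$$

*If $F\in\mathcal C_5$, each also satisfies $\|b\|_\infty\le Cc^2\big(d(M-m)^{2/3}L_5^{1/3}+\sqrt d\,K\big)$.*

**Proof.** For RD, the first bound in (13) and the bound on $\mathcal C_5$ follow from (5) and Theorem 1. For the second bound in (13), note that $b_{\rm RD}(rx)=Kc^2S_t(x)$ with $t=c^2/r^2$. Summing (7) over $t,2t,4t,\dots$ gives $\|S_t\|_\infty\le Cd\log(2+1/(td))$.

For SPSA, let $\bar F(\theta)=EF(\theta+cZ)$ with $Z$ uniform on $\{-1,1\}^d$. Fix $i$ and put $\phi(s)=F(\theta+se_i+c\sum_{j\ne i}Z_je_j)$. The $i$th component of the estimate has mean $E[\phi(c)-\phi(-c)]/(2c)$, whereas $\partial_i\bar F(\theta)=E[\phi'(c)+\phi'(-c)]/2$. By the error bound for the trapezoidal rule, these differ by at most $Lc^2/3$.

Now replace the coordinates of $Z$ by standard normal variables one at a time, as in Lindeberg's method. The first three moments agree, so $\|\bar F-P_{c^2}F\|_\infty\le dL_4c^4(1+3)/24$. Both functions have Hessians between $mI$ and $MI$, so (2) gives $\|\nabla\bar F-\nabla P_{c^2}F\|_\infty\le\sqrt{d/3}\,Kc^2$. Because $L\le K$ and $1/3+1/\sqrt3<1$, we obtain (12).

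Inequality (12) transfers every RD bound to SPSA, except the first bound in (13) when $\sqrt d\,L<K$. In that case, adding the coordinates of $cZ$ one at a time gives $|\partial_i\bar F-\partial_iF|\le dLc^2/2$. Thus $\|b_{\rm SPSA}\|_\infty\le d^{3/2}Lc^2\le Bc^2/\log2$. □

## 4. Measurement Complexity of Finite-Difference-Based Search

We now state the main result.

**Theorem 2** (Matching Bounds). *Let Assumption A3 hold.*

*(a) Fix $p\ge4$ and the constants $m,M,R,L_3,\dots,L_p$. There is $\varepsilon_0\in(0,1]$ such that, for all $d\ge1$, $\sigma>0$, and $0<\varepsilon\le\varepsilon_0\min\{1,\sigma\}$,*

$$N_{\rm KW}(\varepsilon)\asymp\frac{\sigma^2d^{5/2}}{\varepsilon^3},\qquad N_*(\varepsilon)\asymp N_{\rm RD}(\varepsilon)\asymp N_{\rm SPSA}(\varepsilon)\asymp\frac{\sigma^2d^2\Lambda}{\varepsilon^3},$$

*where $\Lambda=\log(1+\min\{d,1/\varepsilon\})$ if $p=4$, and $\Lambda=1$ if $p\ge5$. Here $\asymp$ denotes two-sided bounds whose constants, like $\varepsilon_0$, depend only on the fixed quantities.*

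*(b) Let $p=4$. For any $d$, $\sigma$, and class constants, and for all $\varepsilon$ below a threshold depending on them,*

$$\frac{\sigma^2d^{5/2}L}{CM^3\varepsilon^3}\le N_{\rm KW}(\varepsilon)\le\frac{C\sigma^2d^{5/2}L}{m^3\varepsilon^3},$$

$$\frac{\sigma^2dB}{CM^3\varepsilon^3}\le N_*(\varepsilon)\le\max\{N_{\rm RD}(\varepsilon),N_{\rm SPSA}(\varepsilon)\}\le\frac{C\sigma^2dB}{m^3\varepsilon^3},$$

*with an absolute constant $C$.*

The proof occupies Sections 4.1–4.3 and uses two lemmas. The first is a standard bias–variance estimate of the kind given by Hu and Fu (2024); a proof with explicit constants appears in the appendix.

**Lemma 3.** *Let Assumptions A1 and A3 hold, and run KW, RD, or SPSA with a constant perturbation size $c$. Set $\nu=1$ for KW and $\nu=d$ otherwise. Suppose that $M\nu c^2\le\sigma$ and that the bias satisfies $\|b\|_\infty\le m\varepsilon/4$. With $k_0=24dM^2/m^2$ and $a_k=2/(m(k+k_0))\le1/M$, we have $E\|\theta_{n+1}-\theta^*\|^2\le\varepsilon^2$ whenever*

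$$n\ge\max\Big\{\frac{2k_0R}{\varepsilon},\ \frac{24d\sigma^2}{m^2c^2\varepsilon^2}\Big\}.\tag{14}$$

The second lemma turns a one-sided bias that holds at every point and every radius into a lower bound for all tunings. Write

$$D_{h,u}F(\theta)=\frac{F(\theta+hu)-F(\theta-hu)}{2h},\qquad\langle\Phi\rangle_k=E\sum_jw_{kj}\Phi(h_{kj},u_{kj}).$$

Then $\langle uu^T\rangle_k=I$ and $\langle1\rangle_k=d$. Given the past and $\theta_k=\theta$, the mean of $g_k$ is $\langle uD_{h,u}F(\theta)\rangle_k$.

**Lemma 4.** *Consider an $\varepsilon$-accurate scheme with $\varepsilon\le R/2$. Let $U$ be a finite set of unit vectors such that the average of $(v^Tu)^2$ over $v\in U$ is $1/d$ for every direction $u$ used by the scheme. For each $v\in U$, let $F_v\in\mathcal C_p$ have minimizer $0$, with $F_v-\lambda\|\cdot\|^2/2$ Lipschitz. Suppose that a nondecreasing function $\psi\ge0$ satisfies*

$$\big\langle(v^Tu)D_{h,u}F_v(\theta)\big\rangle_k\le\lambda v^T\theta-\big\langle(v^Tu)^2\psi(h)\big\rangle_k\quad\text{for all }\theta,\ k,\text{ and }v\in U.\tag{15}$$

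*If $h_0>0$ and $\psi(h_0)\ge4\lambda\varepsilon$, then $N\ge\sigma^2d^2/(16\lambda^2\varepsilon^2h_0^2)$.*

**Proof.** Put $y_k=\theta_k-g_k/\lambda$, so that $\theta_{k+1}=(1-\lambda a_k)\theta_k+\lambda a_ky_k$. Because $\theta_1=0$ and $0\le\lambda a_k\le1$, we can write $\hat\theta=\sum_k\pi_ky_k$ with deterministic $\pi_k\ge0$ that do not depend on the objective. For the objectives used below, Definition 1(ii) makes all iterates square integrable.

First take $F(\theta)=\lambda\|\theta-\theta^*\|^2/2$ with $\|\theta^*\|=R$. Central differences are exact for this function, so the vectors $y_k-\theta^*$ are martingale differences. Hence $E\hat\theta=(\sum_k\pi_k)\theta^*$, and accuracy forces $\sum_k\pi_k\ge1/2$. Keeping only the contribution of the measurement errors to the variance of $\hat\theta$, we also get

$$\varepsilon^2\ge\frac{\sigma^2}{2\lambda^2}\,E\sum_{k,j}\frac{\pi_k^2w_{kj}^2}{h_{kj}^2}.\tag{16}$$

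Next take $F=F_v$. By (15), $\varepsilon\ge v^TE\hat\theta\ge\lambda^{-1}\sum_k\pi_k\langle(v^Tu)^2\psi(h)\rangle_k$. Set $q_{kj}=\pi_kw_{kj}/d$ and average over $v\in U$ to obtain

$$E\sum_{k,j}q_{kj}\psi(h_{kj})\le\lambda\varepsilon.$$

Thus the terms with $h_{kj}>h_0$ contribute at most $1/4$ to $E\sum_{k,j}q_{kj}=\sum_k\pi_k\ge1/2$. There are $N/2$ terms in all, so the Cauchy–Schwarz inequality and (16) give

$$\frac1{16}\le\Big(E\sum_{k,j}q_{kj}\mathbf 1\{h_{kj}\le h_0\}\Big)^2\le\frac N2\,h_0^2\,E\sum_{k,j}\frac{q_{kj}^2}{h_{kj}^2}\le\frac{Nh_0^2\lambda^2\varepsilon^2}{\sigma^2d^2}.\qquad\square$$

Throughout the proof of Theorem 2(a), we take $\varepsilon_0\le R/2$ and decrease it as needed.

### 4.1. KW Algorithm

Taylor's theorem gives $\|b\|_\infty\le\sqrt d\,Lc^2/6$. Choose $c^2=m\varepsilon/(\sqrt d\,L)$. The conditions of Lemma 3 hold when $\varepsilon/\sigma$ is small enough, and then

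$$N_{\rm KW}(\varepsilon)\le C\Big(\frac{\sigma^2d^{5/2}L}{m^3\varepsilon^3}+\frac{d^2M^2R}{m^2\varepsilon}\Big).$$

In part (a), the second term is at most a fixed multiple of the first because $\varepsilon\le\sigma$. In part (b), it is negligible as $\varepsilon\to0$.

For the lower bound, let $U$ consist of the single vector $v=d^{-1/2}(1,\dots,1)^T$, and use the objective

$$\frac\lambda2\|\theta\|^2+\beta r^3\sum_{i=1}^d\big(\sin(\theta_i/r)-\theta_i/r\big).$$

It has minimizer $0$ and belongs to $\mathcal C_4$ when $\beta=L/2$. It belongs to $\mathcal C_p$ for a possibly smaller $\beta$ that does not depend on $d$. Its central difference in direction $e_i$ is

$$\lambda\theta_i+\beta r^2\Big(\cos(\theta_i/r)\frac{\sin(h/r)}{h/r}-1\Big).$$

Because $1-|\sin s|/s\ge\min\{s^2,1\}/7$ for $s>0$, condition (15) holds with $\psi(h)=\sqrt d\,\beta\min\{h^2,r^2\}/7$. For $\varepsilon\le\min\{R/2,\beta r^2/(28\lambda)\}$, Lemma 4 with $h_0^2=28\lambda\varepsilon/(\sqrt d\,\beta)$ gives

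$$N_{\rm KW}(\varepsilon)\ge\frac{\sigma^2d^{5/2}\beta}{448\lambda^3\varepsilon^3}.$$

This proves both statements about KW.

### 4.2. Random Directions and SPSA

For part (b), take $c^2=m\varepsilon/(4CB)$, with $C$ as in (13). For small $\varepsilon$, Lemma 3 applies and the second term of (14) dominates. Because $N=2n$, the stated upper bound follows.

For part (a), take $dc^2=\gamma\varepsilon/\Lambda$ with $\gamma\in(0,1]$. Let $C'$ denote constants depending only on the fixed quantities. If $p\ge5$, or if $p=4$ and $d\le1/\varepsilon$, Corollary 1 gives $\|b\|_\infty\le C'dc^2\Lambda=C'\gamma\varepsilon$. In the remaining case, $\log2\le\Lambda=\log(1+1/\varepsilon)\le1/\varepsilon$, so $2+1/(dc^2)\le(2/\gamma)(1+1/\varepsilon)^2$. The second bound in (13) then gives

$$\|b\|_\infty\le C'\gamma\big(2+\log_2(2/\gamma)\big)\varepsilon.$$

In all cases, a small fixed $\gamma$ ensures $\|b\|_\infty\le m\varepsilon/4$, and a small $\varepsilon_0$ ensures $Mdc^2\le\sigma$. By Lemma 3,

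$$N_{\rm RD}(\varepsilon),\ N_{\rm SPSA}(\varepsilon)\le C'\Big(\frac d\varepsilon+\frac{\sigma^2d^2\Lambda}{\varepsilon^3}\Big).$$

The first term is again absorbed because $\varepsilon\le\sigma$.

### 4.3. General Central-Difference Schemes

It remains to bound $N_*$ from below. A large bias at the optimum is not enough for this, because the iterates move and the radii are arbitrary. We show that each bump in (8) pushes every scheme in the same direction, at every point and at every radius.

**Lemma 5.** *Let $0<t\le\tau$, and let $\langle\cdot\rangle$ be any nonnegatively weighted expectation as above with $\langle uu^T\rangle=I$. Then, for all $x\in\mathbb R^d$,*

$$\big\langle(v^Tu)D_{h,u}\varphi_t(x)\big\rangle\le1-\frac1{24}\big\langle(v^Tu)^2\min\{1,h^2/t\}\big\rangle.$$

**Proof.** Write $\varphi_t=XW$, where $X(y)=t\chi(v^Ty/t)$ and $W(y)=e^{-\|y\|^2/(2t)}$. Fix $h$ and $u$. Let $D$ denote the central difference at $x$, and let a bar denote the average of the values at $x\pm hu$. Then

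$$D\varphi_t=(DX)\,\overline W+\overline X\,(DW).\tag{17}$$

Put $\alpha_x=\min\{1,\|x\|^2/t\}$ and $\alpha_h=\min\{1,h^2/t\}$. Also put $s_\pm=v^T(x\pm hu)/t$ and $\omega=\min\{1,\max(|s_+|,|s_-|)\}$.

Consider the first term of (17). We have $DX=(v^Tu)\mu$, where $\mu$ is the average of $\chi'$ over the segment joining $s_-$ and $s_+$ (the value of $\chi'$ there if $s_-=s_+$). Now $\chi'(s)=(1-s^2)e^{-s^2/2}\le1-\min\{1,s^2\}$. On the quarter of the segment next to the endpoint of larger modulus, $|s|\ge\omega/2$. Hence $\mu\le1-\omega^2/16$.

One of the two numbers $\|x\pm hu\|^2$ is at least $\|x\|^2+h^2$, so

$$0<\overline W\le\frac{1+e^{-(\|x\|^2+h^2)/(2t)}}2\le1-\frac16\min\Big\{1,\frac{\|x\|^2+h^2}t\Big\}\le1-\frac{\alpha_x+\alpha_h}{12}.$$

The upper bounds on $\mu$ and $\overline W$ lie in $[0,1]$, so their product is at most their mean. Therefore

$$(v^Tu)(DX)\overline W\le(v^Tu)^2\Big(1-\frac{\omega^2}{32}-\frac{\alpha_x+\alpha_h}{24}\Big).\tag{18}$$

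For the second term of (17), let $e=x/\|x\|$. (If $x=0$, then $DW=0$ and $e$ may be any unit vector.) The identity $DW=-\overline W\,h^{-1}\tanh(h\,u^Tx/t)$ gives $|DW|\le|u^Te|\,\|x\|/t$. In addition, $s\mapsto e^{-s^2/(2t)}$ is $t^{-1/2}$-Lipschitz, and

$$\big|\,\|x+hu\|-\|x-hu\|\,\big|=\frac{4h|u^Tx|}{\|x+hu\|+\|x-hu\|}\le2h|u^Te|,$$

so $|DW|\le|u^Te|/\sqrt t$. Thus $|DW|\le|u^Te|\sqrt{\alpha_x/t}$. Because $|\chi(s)|\le\min\{1,|s|\}$, we also have $|\overline X|\le t\omega$. It follows that

$$(v^Tu)\overline X(DW)\le|v^Tu|\,\omega\,\sqrt{t\alpha_x}\,|u^Te|\le\frac{(v^Tu)^2\omega^2}{32}+8t\alpha_x(u^Te)^2.\tag{19}$$

Adding (18) and (19) eliminates $\omega$. Neither $\alpha_x$ nor $e$ depends on $(h,u)$, and $\langle(v^Tu)^2\rangle=\langle(u^Te)^2\rangle=1$. Consequently,

$$\big\langle(v^Tu)D\varphi_t\big\rangle\le1-\Big(\frac1{24}-8t\Big)\alpha_x-\frac1{24}\big\langle(v^Tu)^2\alpha_h\big\rangle.$$

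The claim follows because $t\le1/192$. □

Apply Lemma 5 at $x=\theta/\rho$ with radii $h/\rho$, and integrate over $t\in[t_0,t_1]$. This shows that the functions (9) satisfy (15) with

$$\psi(h)=\frac{\beta\rho^2}{24}\int_{t_0}^{t_1}\min\Big\{1,\frac{h^2}{\rho^2t}\Big\}\,dt,$$

which equals $\beta h^2\log(t_1/t_0)/24$ when $h^2\le\rho^2t_0$. Each $f_v$ has a bounded gradient, and the average of $(v^Tu)^2$ over $v\in V$ is $1/d$ for every unit vector $u$. Provided that $F_v\in\mathcal C_p$ and $\varepsilon\le R/2$, Lemma 4 with $U=V$ and $h_0^2=96\lambda\varepsilon/(\beta\log(t_1/t_0))$ gives

$$N_*(\varepsilon)\ge\frac{\sigma^2d^2\beta\log(t_1/t_0)}{1536\,\lambda^3\varepsilon^3}\qquad\text{whenever}\quad96\lambda\varepsilon\le\beta\rho^2t_0\log(t_1/t_0).\tag{20}$$

For part (b), use the functions constructed in the proof of Theorem 1(b). The lower bound follows from (11) and (20).

For part (a), take $\rho=1$, $t_1=\tau$, and $t_0=\tau/(4d')$, where $d'=\min\{d,\varepsilon^{-1/2}\}$ if $p=4$ and $d'=1$ if $p\ge5$. By Lemma 2, $F_v\in\mathcal C_p$ for some $\beta>0$ depending only on the fixed quantities. Because $\varepsilon d'\le\sqrt\varepsilon$, the condition in (20) holds once $\varepsilon_0$ is small. Finally, $\log(t_1/t_0)=\log(4d')\ge\Lambda/2$. Since $N_*\le\min\{N_{\rm RD},N_{\rm SPSA}\}$, the proof of Theorem 2 is complete. □

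### 4.4. Observations

Theorem 2 has the following consequences and limitations.

(i) Suppose that the class constants do not depend on $d$, and that $\varepsilon\le1/d$ lies in the range of Theorem 2(a). Then $N_{\rm KW}/N_{\rm SPSA}$ is of order $\sqrt d/\log(1+d)$ for $p=4$, and of order $\sqrt d$ for every fixed $p\ge5$. *In high dimension, random directions thus outperform KW in the worst case even when KW is tuned optimally with $\sigma$ known.* On the other hand, no fixed amount of entrywise smoothness restores the full $d$-fold saving.

Hu and Fu (2024) use step-sizes $a/k^\alpha$ with $\alpha<1$. Inserting Corollary 1 into their leading-order comparison changes the ratio of iteration counts from $d^{1/\alpha}$ to order $(\sqrt d\log d)^{1/\alpha}$, which is $o(d)$ for every $\alpha>1/2$.

(ii) Theorem 2(b) also identifies when their conclusion is correct. For bounded $M/m$ and small $\varepsilon$, the ratio $N_{\rm KW}/N_*$ on $\mathcal C_4$ is of order

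$$\frac{\zeta}{\log(1+\zeta)},\qquad\zeta=\frac{\sqrt d\,L}{\sqrt{(M-m)L_4}}.$$

Hence KW is within a constant factor of the best scheme exactly when $(M-m)L_4$ is at least of order $dL^2$.

(iii) Inequality (12) shows that Gaussian and Bernoulli directions have similar means on each individual function, at every perturbation size. Theorem 2 adds that other choices within Definition 1 cannot improve the worst-case order. These include spherical or sparse directions, random orthonormal frames, mini-batches, random radii, and iterate averaging.

(iv) Our assumptions do not give a dimension-free tensor norm. The function $\|\theta\|^2+d^{-1}\sin(\theta_1+\dots+\theta_d)$ has Hessian between $I$ and $3I$, and all its partial derivatives of order three or more are bounded by $1/d$. Yet its third derivative has operator norm $\sqrt d$ at the origin. A bias bound of order $dc^2$ times that norm would only return $d^{3/2}c^2$.

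(v) The lower bounds concern the schemes of Definition 1 and are not information-theoretic. Higher-order differences use negative weights and can improve the exponent of $\varepsilon$ (Fabian 1967, Loginov et al. 2026). Data-driven tuning and matrix gains are also outside the definition. The upper bounds use the derivative bounds on all of $\mathbb R^d$. We have not optimized the constants, so the results do not locate the dimension at which random directions become preferable in practice.

## 5. Conclusions

For strongly convex objectives with dimension-free curvature constants and dimension-free global bounds on the third- and fourth-order partial derivatives, random directions inflate the worst-case bias of KW by a factor of order $\sqrt d\log d$. This is much less than the $d$-fold saving per iteration, and the net gain at high accuracy is of order $\sqrt d/\log d$. The example (8) shows that no central-difference scheme in the sense of Definition 1 gains more, so the original two-measurement SPSA estimator is already optimal in order within that family. We do not know whether directions or radii chosen from past measurements can remove the logarithm while keeping the weights nonnegative.

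## Appendix. Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $H>0$, define the discrete Laplacian

$$\Delta_Hf(x)=H^{-2}\sum_{j=1}^d\big(f(x+He_j)-2f(x)+f(x-He_j)\big).$$

Taylor's theorem gives $\|\Delta f-\Delta_Hf\|_\infty\le dH[f]_3/3$. Every first-order partial derivative of $\Delta f$ is bounded by $d[f]_3$, so $\|\Delta\Delta_Hf\|_\infty=\|\Delta_H\Delta f\|_\infty\le2d^2[f]_3/H$. The operator $Q_t$ at most doubles sup-norms. Using this on $\Delta f-\Delta_Hf$, and (4) on $\Delta_Hf$, we obtain

$$\|Q_t\Delta f\|_\infty\le\Big(\frac{2dH}3+\frac{td^2}H\Big)[f]_3.$$

With $H=\sqrt{td}$, the right-hand side is $\frac53d\sqrt{td}\,[f]_3$. By (4) again,

$$\|Q_t^2f\|_\infty\le\frac t2\|Q_t\Delta f\|_\infty\le\frac56(td)^{3/2}[f]_3.\qquad\square$$

**Proof of Lemma 2.** Each partial derivative of order $l$ of $e^{-\|x\|^2/(2t)}$ is bounded by $C_lt^{-l/2}$, uniformly in $d$. Its gradient and Hessian have norms at most $t^{-1/2}$ and $t^{-1}$. All derivatives of $\chi$ are bounded. Both $\chi$ and $\chi''$ vanish at zero and decay rapidly, so the substitution $s=|z|/t$ gives

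$$\sup_{z\in\mathbb R}\int_0^\infty\big(|\chi(z/t)|+|\chi''(z/t)|\big)\frac{dt}t=\int_0^\infty\big(|\chi(s)|+|\chi''(s)|\big)\frac{ds}s<\infty.\tag{A.1}$$

By the product rule, for $t\le1$,

$$\|\nabla^2\varphi_t(x)\|\le t^{-1}|\chi''(v^Tx/t)|+Ct^{-1/2}.$$

Integrating and using (A.1) proves the Hessian bound.

Because $|v_i|=d^{-1/2}$, the product rule also bounds every partial derivative of $\varphi_t$ of order $q$ by

$$C_q\,t^{1-q/2}\sum_{i=0}^q(td)^{-i/2}\,|\chi^{(i)}(v^Tx/t)|.\tag{A.2}$$

On $[t_0,t_1]$ we have $td\ge\tau/4$, so (A.2) is at most $C_qt^{1-q/2}$ with a larger $C_q$. Integration proves the claims for $q=3$ and $q\ge5$. For $q=4$, the term $i=0$ has a bounded integral by (A.1). Each term with $i\ge1$ contributes at most

$$C\int_{t_0}^\infty(td)^{-i/2}\,\frac{dt}t\le C(t_0d)^{-i/2}\le C.\qquad\square$$

**Proof of Lemma 3.** Let $\eta_k=\theta_k-\theta^*$. By Assumption A1, for every vector $z$,

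$$\frac{|F(\theta+cz)-F(\theta-cz)|}{2c}\le|z^T\nabla F(\theta)|+\frac{Mc\|z\|^2}4.$$

For RD and SPSA, $E[(Z^TG)^2\|Z\|^2]\le3d\|G\|^2$ for any fixed vector $G$, and $E\|Z\|^6\le15d^3$. For KW, apply the display to each $z=e_i$. In all three cases,

$$E\big[\|g_k\|^2\mid\theta_k\big]\le6dM^2\|\eta_k\|^2+2d\nu^2M^2c^2+\frac{d\sigma^2}{c^2}\le6dM^2\|\eta_k\|^2+\Gamma,\qquad\Gamma:=\frac{3d\sigma^2}{c^2}.$$

Put $x_k=E\|\eta_k\|^2$ and $\bar b=\|b\|_\infty$. We have $\eta_k^T\nabla F(\theta_k)\ge m\|\eta_k\|^2$, $2\bar b\|\eta_k\|\le m\|\eta_k\|^2/2+2\bar b^2/m$, and $6dM^2a_k\le m/2$. Expanding $\|\eta_k-a_kg_k\|^2$ therefore gives

$$x_{k+1}\le(1-ma_k)x_k+\frac{2a_k\bar b^2}m+a_k^2\Gamma.$$

Set $j=k+k_0$ and multiply by $j(j-1)$:

$$j(j-1)x_{k+1}\le(j-1)(j-2)x_k+\frac{4(j-1)\bar b^2}{m^2}+\frac{4\Gamma}{m^2}.$$

Sum over $k=1,\dots,n$, noting that $2(j-1)=j(j-1)-(j-1)(j-2)$. Together with (14), this yields

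$$x_{n+1}\le\frac{k_0^2R^2}{n^2}+\frac{2\bar b^2}{m^2}+\frac{4\Gamma}{m^2n}\le\frac{\varepsilon^2}4+\frac{\varepsilon^2}8+\frac{\varepsilon^2}2<\varepsilon^2.\qquad\square$$
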